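\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\bbC{\mathbb{C}}
\def\bbS{\mathbb{S}}
\def\br{{\bm r}}
\def\by{{\bm y}}
\def\bz{{\bm z}}
\def\bn{{\bm n}}
\def\bl{{\bm l}}
\def\bbm{{\bm m}}
\def\calB{\mathcal{B}}
\def\calE{\mathcal{E}}
\def\calK{\mathcal{K}}
\def\calP{\mathcal{P}}
\def\rcut{r_{\rm cut}}
\def\Ccut{C^t_{\rm cut}}
\def\<{\langle}
\def\>{\rangle}
\DeclareMathOperator{\spn}{span}

\title[Completeness of the Atomic Cluster Expansion]{Completeness of the Atomic Cluster Expansion:\\ A Short Proof by Smearing the Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

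\begin{document}

\begin{abstract}
The symmetry-adapted correlations of the {\em Atomic Cluster Expansion} are linearly independent, and approximate every isometry and permutation invariant finite-range potential together with its derivatives (Dusson et al., J. Comput. Phys. 454, 2022). We give a short proof of this theorem under the original hypothesis on the radial basis. The approximant comes from one formula: the site energy, written as a polynomial in the atomic density, is evaluated at a smeared density. Apart from the basic properties of spherical harmonics, the analysis needs only a mollifier and the Weierstrass theorem on an interval. Linear independence follows from a finite difference argument.
\end{abstract}

\maketitle

\section{Introduction}
The energy of an atom does not change when its neighbours are relabelled, or when its environment is rotated or reflected. Linear models of interatomic interaction therefore call for basis functions that have these symmetries and are cheap to evaluate. The Atomic Cluster Expansion (ACE) of Drautz~\cite{Drautz} obtains them from products of projections of the atomic density. Its mathematical justification is the theorem of Dusson, Bachmayr, Cs\'anyi, Drautz, Etter, van der Oord and Ortner~\cite[Theorem 8]{ACE}: the ACE functions of order at most $N$ are linearly independent, and every invariant potential of order $N$ is a $C^t$ limit of their linear combinations.

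The proof in \cite{ACE} passes through a sequence of approximation spaces. It establishes density of the one-particle basis by Whitney's extension theorem and trivariate Bernstein polynomials. It then moves to $N$ particles through tensor products of $C^t$ spaces and spaces of mixed smoothness, and shows that averaging over the symmetry group does not increase the error. Finally, it converts the symmetrised tensor products into correlations, which creates self-interaction terms that must be approximated again at lower order.

Several related results are known. Shapeev~\cite{Shapeev} proved earlier that contractions of moment tensors span the invariant polynomials, using the first fundamental theorem for the orthogonal group and an induction on the order. Bachmayr, Dusson, Ortner and Thomas~\cite{BDOT} treat permutation symmetry in the uniform norm by a triangular change of basis. Ho, Gutleb and Ortner~\cite{HGO} remove the self-interactions exactly when products of one-particle functions have finite expansions. Other Lie groups are considered in \cite{Batatia,BDHZ}, and \cite[Proposition 2.8]{BDHZ} proves independence of the correlations within one block of fixed order.

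This note proves the theorem of \cite{ACE} by approximating the density instead of the potential. A site energy of order $N$ is exactly a polynomial of degree at most $N$ in the atomic density. If we smear the density with an invariant kernel of finite rank, this polynomial becomes an ACE model. All of the analysis is thus contained in the construction of a one-particle kernel, which serves for every potential and every order. No extension theorem, multivariate approximation theorem or tensor product of function spaces is needed. The approximant is invariant from the outset, so there is no symmetrisation error to estimate, and products of basis functions are never re-expanded.

The ingredients have precedents. Smeared densities underlie the SOAP descriptor~\cite{SOAP}. Their correlations are related to body-ordered potentials in \cite{WMC,Musil}, and smearing is interpreted as a regularisation of ACE in \cite{Darby}. Dilation followed by mollification is the standard device for star-shaped domains~\cite{Mazya}, and our use of a radial cutoff $\kappa$ is borrowed from \cite[Proposition 1]{ACE}. Identity \eqref{eq:graphs} is inclusion--exclusion over graphs, as in \cite{Whitney}. Lemma~\ref{lem:lattice} is a form of the unisolvence of the principal lattice of a simplex, familiar from finite elements~\cite{Nicolaides}. Our contribution is the proof that results from combining them.

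We define the basis in \S~\ref{sec:setting}, construct the kernel in \S~\ref{sec:kernel} and prove the main result, Theorem~\ref{th:main}, in \S~\ref{sec:main}. In \S~\ref{sec:remarks} we compare its formulation with that of \cite{ACE}. We quote without proof only the Weierstrass theorem on an interval and the textbook facts (Y1), (Y2) below.

\subsection{Notation}
\begin{itemize}
\item $0<r_0<\rcut$ and an integer $t\ge1$ are fixed; $\N=\{0,1,\dots\}$; spans are complex.
\item $r=|\br|$ and $\hat\br=\br/r$ for $\br\in\R^3\setminus\{0\}$.
\item $\Omega=\{\br\in\R^3 : r\ge r_0\}$ and $D=\{\br\in\Omega : r\le\rcut\}$.
\item $R=(\br_1,\dots,\br_J)\in\Omega^J$ is an environment with $J$ neighbours; $QR=(Q\br_j)_j$ for $Q\in{\rm O}(3)$, and $\sigma R=(\br_{\sigma j})_j$ for $\sigma\in S_J$.
\item {\em Invariant}, without qualification, means invariant under both ${\rm O}(3)$ and permutations.
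\end{itemize}

\section{Potentials and Symmetric Bases}
\label{sec:setting}

\subsection{Potential spaces}
Let $C^t(\Omega^N)$ consist of the functions whose partial derivatives of order at most $t$ exist in the interior of $\Omega^N$ and are bounded and continuous up to the boundary. Its norm is the largest supremum norm of these derivatives. Set
\[
 \Ccut(\Omega^N):=\big\{U\in C^t(\Omega^N) : U(\br_1,\dots,\br_N)=0 \text{ if some } r_\alpha\ge\rcut\big\}.
\]
A {\em potential of order $N$} is an invariant $V\in\Ccut(\Omega^N)$. Its site energy is
\[
 E_V(R):=\sum_{1\le j_1<\dots<j_N\le J}V(\br_{j_1},\dots,\br_{j_N}),\qquad R\in\Omega^J.
\]
In particular $E_V=V$ on $\Omega^N$.

\subsection{Tensor products and correlations}
Our hypothesis on the radial basis $\calP=\{P_n:n\in\N\}$ is that of \cite{ACE}, and it is in force throughout.

\begin{assumption}\label{as:P}
The $P_n\in C^t([r_0,\infty))$ are linearly independent and vanish on $[\rcut,\infty)$. Every $f\in C^\infty([r_0,\infty))$ that vanishes on $[\rcut,\infty)$ is a $C^t$ limit of elements of $\spn\calP$.
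\end{assumption}

About the spherical harmonics $Y_l^m$, $l\in\N$, $|m|\le l$, we use the following \cite[Ch.~IV, \S~2]{SteinWeiss}.
\begin{itemize}
\item[(Y1)] They form a basis of the space of restrictions of polynomials to $\bbS^2$.
\item[(Y2)] Each space $\spn\{Y_l^m:|m|\le l\}$ is stable under ${\rm O}(3)$, and $Y_l^m(-\hat\br)=(-1)^lY_l^m(\hat\br)$.
\end{itemize}
Put $\phi_{nlm}(\br):=P_n(r)Y_l^m(\hat\br)$. We often abbreviate $(n,l,m)$ to a single index $v$. Let $\Phi_N\subset\Ccut(\Omega^N)$ be the family of tensor products $\phi_{\bn\bl\bbm}:=\bigotimes_{\alpha=1}^N\phi_{n_\alpha l_\alpha m_\alpha}$. It is linearly independent, since it is a tensor product of linearly independent families.

The atomic density of $R$ is the measure $\rho_R:=\sum_j\delta_{\br_j}$, so that
\[
 \<U,\rho_R^{\otimes N}\>=\sum_{j_1,\dots,j_N=1}^JU(\br_{j_1},\dots,\br_{j_N}).
\]
For a tensor product this sum factorises into a {\em correlation},
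\begin{equation}\label{eq:corr}
 \<\phi_{v_1}\otimes\dots\otimes\phi_{v_N},\rho_R^{\otimes N}\>=A_{v_1}(R)\cdots A_{v_N}(R),
 \qquad A_v(R):=\sum_{j=1}^J\phi_v(\br_j).
\end{equation}

\subsection{The ACE basis}
With $dQ$ the normalised Haar measure, define the average
\[
 \Pi U(R):=\frac1{N!}\sum_{\sigma\in S_N}\int_{{\rm O}(3)}U(Q\sigma R)\,dQ .
\]
Call $(\bn,\bl)\in\N^{2N}$ ordered if the pairs $(n_\alpha,l_\alpha)$ are lexicographically non-decreasing. For each ordered $(\bn,\bl)$ choose {\em any} basis $(\calB_{\bn\bl i})_i$ of the finite-dimensional block
\[
 W_{\bn\bl}:=\spn\{\Pi\phi_{\bn\bl\bbm} : |m_\alpha|\le l_\alpha\},
\]
and set
\[
 B_{\bn\bl i}(R):=\frac1{N!}\<\calB_{\bn\bl i},\rho_R^{\otimes N}\>.
\]
The $\calB_{\bn\bl i}$ form the {\em canonical basis} ${\bm\calB}_N$, and the $B_{\bn\bl i}$ form the {\em ACE basis} ${\bm B}_N$. The latter functions are defined for any number of neighbours.

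\begin{remark}\label{rem:same}
The bases of \cite{ACE} correspond to one such choice. By (Y2), $W_{\bn\bl}=\{0\}$ if $\sum l_\alpha$ is odd, and otherwise ${\rm O}(3)$ may be replaced by ${\rm SO}(3)$ in its definition. In \cite[\S\S~3.3--3.5]{ACE} one takes a basis for the span of the ${\rm SO}(3)$ averages of the products $\bigotimes_\alpha Y_{l_\alpha}^{m_\alpha}$, attaches the radial factors and sums over $S_N$. The result spans $W_{\bn\bl}$. Diagonalising its Gramian then selects a basis of $W_{\bn\bl}$, orthonormal for the inner product in which $\Phi_N$ is orthonormal. The values of the resulting coupling coefficients play no role below.
\end{remark}

\begin{lemma}\label{lem:blocks}
${\bm\calB}_N$ is a basis of the invariant elements of $\spn\Phi_N$. If $U\in\spn\Phi_N$ is ${\rm O}(3)$-invariant, then $R\mapsto\<U,\rho_R^{\otimes N}\>$ belongs to $\spn{\bm B}_N$.
\end{lemma}
\begin{proof}
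By (Y2), the elements of $W_{\bn\bl}$ are combinations of those tensor products whose index pairs are a rearrangement of $(n_\alpha,l_\alpha)_\alpha$. Different blocks thus involve disjoint parts of $\Phi_N$, and their sum is direct. This sum consists of invariant functions and contains $\Pi\Phi_N$, hence also every invariant $U=\Pi U$ in $\spn\Phi_N$. For the second claim, average $U$ over $S_N$. This makes it invariant and does not change $\<U,\rho_R^{\otimes N}\>$.
\end{proof}

\section{An Invariant Smearing Kernel}
\label{sec:kernel}
Consider the following space of kernels on $\Omega\times D$:
\[
 \calK:=\spn\big\{(\br,\by)\mapsto P_n(r)\,(\hat\br\cdot\by)^a\,|\by|^{2b} : n,a,b\in\N\big\}.
\]
Every $K\in\calK$ satisfies
\begin{equation}\label{eq:K}
 K(Q\br,Q\by)=K(\br,\by)\quad\text{for }Q\in{\rm O}(3),
 \qquad
 K(\br,\by)=\sum_v\phi_v(\br)\,\psi_v(\by),
\end{equation}
where the sum is finite and the $\psi_v$ are polynomials. The second property follows by applying (Y1) to the monomials in $\hat\br$. We show that $\calK$ contains an approximate identity.

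\begin{proposition}\label{prop:kernel}
There are $K_1,K_2,\ldots\in\calK$ such that, for every $\nu\ge1$ and $U\in\Ccut(\Omega^\nu)$, the functions
\[
 T_kU(\br_1,\dots,\br_\nu):=\int_{D^\nu}U(\by_1,\dots,\by_\nu)\prod_{\alpha=1}^\nu K_k(\br_\alpha,\by_\alpha)\,d\by_\alpha
\]
converge to $U$ in $C^t(\Omega^\nu)$ as $k\to\infty$.
\end{proposition}
\begin{proof}
Let $h=1/k$ and $\lambda=1+2h/r_0$. Choose a smooth function $\theta\ge0$ on $\R$ that vanishes on $[h^2,\infty)$ and has $\int_{\R^3}\theta(|\bz|^2)\,d\bz=1$, and put
\[
 M_k(\br,\by):=\theta\big(|\lambda\br-\by|^2\big).
\]
This mollifier moves mass only outwards, because
\begin{equation}\label{eq:out}
 |\lambda\br-\bz|\ge r+h\qquad\text{for }\br\in\Omega,\ |\bz|\le h.
\end{equation}

{\it Step 1: the kernels $M_k$ have the required convergence property.} Define $U_k$ like $T_kU$, with $M_k$ in place of $K_k$. Since $U$ vanishes on $\Omega^\nu\setminus D^\nu$, \eqref{eq:out} gives
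\[
 U_k(\br_1,\dots,\br_\nu)=\int_{|\bz_1|,\dots,|\bz_\nu|\le h}U(\lambda\br_1-\bz_1,\dots,\lambda\br_\nu-\bz_\nu)\prod_{\alpha}\theta(|\bz_\alpha|^2)\,d\bz_\alpha,
\]
with all arguments of $U$ in the interior of $\Omega$. For $|\gamma|\le t$, the derivative $\partial^\gamma U_k$ is therefore $\lambda^{|\gamma|}$ times the same average of $\partial^\gamma U$. Outside $D^\nu$ both $U_k$ and $U$ vanish. On $D^\nu$ each argument is displaced by at most $h(1+2\rcut/r_0)$. As $\partial^\gamma U$ is continuous with compact support and $\lambda\to1$, we obtain $U_k\to U$ in $C^t(\Omega^\nu)$.

{\it Step 2: $M_k$ is in the closure of $\calK$ for the norm $\sup_{\by\in D}\|K(\cdot,\by)\|_{C^t(\Omega)}$.} Take a smooth function $\kappa$ equal to $1$ on $(-\infty,\rcut-h]$ and to $0$ on $[\rcut,\infty)$. Assumption~\ref{as:P}, applied to $\kappa(r)r^c$, shows that the closure contains $\kappa(r)r^c(\hat\br\cdot\by)^a|\by|^{2b}$ for all $a,b,c\in\N$. Since
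\[
 |\lambda\br-\by|^2=\lambda^2r^2-2\lambda r\,(\hat\br\cdot\by)+|\by|^2,
\]
it contains $\kappa(r)\,p(|\lambda\br-\by|^2)$ for every univariate polynomial $p$. On $[0,(\lambda+1)^2\rcut^2]$ the function $\theta$ is a $C^t$ limit of polynomials: apply the Weierstrass theorem to $\theta^{(t)}$ and integrate $t$ times. By the chain rule the closure contains $\kappa(r)M_k(\br,\by)$, and by \eqref{eq:out} this equals $M_k(\br,\by)$ on $\Omega\times D$.

To conclude, note that a partial derivative of $\prod_\alpha K(\br_\alpha,\by_\alpha)$ in the variables $\br_\alpha$ is a product of partial derivatives of its factors. By Step~2 we can thus pick $K_k\in\calK$ so close to $M_k$ that
\[
 \Big\|\bigotimes_{\alpha=1}^\nu K_k(\cdot,\by_\alpha)-\bigotimes_{\alpha=1}^\nu M_k(\cdot,\by_\alpha)\Big\|_{C^t(\Omega^\nu)}\le\frac1k
 \qquad\text{for all }\nu\le k\text{ and }\by_\alpha\in D.
\]
Then $\|T_kU-U_k\|_{C^t}\le\|U\|_{L^1}/k$ for $k\ge\nu$, and Step~1 gives the claim.
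\end{proof}

By \eqref{eq:K}, $T_kU$ lies in $\spn\Phi_\nu$. The substitution $\by_\alpha\mapsto Q\by_\alpha$ shows that $T_kU$ is ${\rm O}(3)$-invariant whenever $U$ is. It also inherits permutation invariance, because the same kernel acts on each variable.

\section{Completeness and Linear Independence}
\label{sec:main}

\subsection{The site energy as a polynomial in the density}
Let $V$ be a potential of order $N$. By permutation invariance,
\[
 E_V(R)=\frac1{N!}\sum_{j_1,\dots,j_N=1}^JV(\br_{j_1},\dots,\br_{j_N})\prod_{\alpha<\beta}\big(1-\delta_{j_\alpha j_\beta}\big).
\]
Multiplying out the product gives one term for each graph $\Gamma$ on the vertex set $\{1,\dots,N\}$, with sign $(-1)^{|\Gamma|}$, where $|\Gamma|$ is the number of edges. In that term the Kronecker deltas force $\alpha\mapsto j_\alpha$ to be constant on each connected component of $\Gamma$. Number the components $1,\dots,\nu(\Gamma)$, let $c(\alpha)$ be the component containing $\alpha$, and set
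\[
 V_\Gamma(\br_1,\dots,\br_{\nu(\Gamma)}):=V(\br_{c(1)},\dots,\br_{c(N)}).
\]
Every variable occurs on the right, so $V_\Gamma\in\Ccut(\Omega^{\nu(\Gamma)})$, and $V_\Gamma$ is ${\rm O}(3)$-invariant. For any number of neighbours we have obtained
\begin{equation}\label{eq:graphs}
 E_V(R)=\calE_V[\rho_R],\qquad\text{where}\quad
 \calE_V[\rho]:=\frac1{N!}\sum_\Gamma(-1)^{|\Gamma|}\big\<V_\Gamma,\rho^{\otimes\nu(\Gamma)}\big\>.
\end{equation}
For $N=2$ this reads $\calE_V[\rho]=\frac12\iint V(\by,\by')\rho(d\by)\rho(d\by')-\frac12\int V(\by,\by)\rho(d\by)$.

We will evaluate $\calE_V$ at the {\em smeared density}
\[
 \rho_{R,k}(\by):=\sum_{j=1}^JK_k(\br_j,\by),\qquad\by\in D,
\]
regarded as the measure $\rho_{R,k}(\by)\,d\by$ on $D$. Expanding the product of these sums gives
\begin{equation}\label{eq:dual}
 \<U,\rho_{R,k}^{\otimes\nu}\>=\<T_kU,\rho_R^{\otimes\nu}\>.
\end{equation}

\subsection{Polynomials vanishing on sums}
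Linear independence will come from the following observation.

\begin{lemma}\label{lem:lattice}
Let $\Lambda\subset\bbC^d$ contain $0$ and span $\bbC^d$. If a polynomial $p$ of degree at most $J$ vanishes at $s_1+\dots+s_J$ for all $s_1,\dots,s_J\in\Lambda$, then $p=0$.
\end{lemma}
\begin{proof}
The case $J=0$ is clear. Let $J\ge1$ and $s\in\Lambda$. The polynomial $p(\cdot+s)-p$ has degree at most $J-1$. Because $0\in\Lambda$, it vanishes at all sums of $J-1$ elements of $\Lambda$, so it is zero by induction. For each $a\in\bbC^d$ the polynomial $\tau\mapsto p(a+\tau s)$ is thus periodic, hence constant. Since $\Lambda$ spans $\bbC^d$, we get $p\equiv p(0)=0$.
\end{proof}

\subsection{The main result}

\begin{theorem}\label{th:main}
Let $\calP$ satisfy Assumption~\ref{as:P}, let $N\ge1$ and put ${\bm B}_{\le N}:=\bigcup_{\nu=1}^N{\bm B}_\nu$.
\begin{enumerate}
\item[(i)] For every potential $V$ of order $N$, the functions
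\[
 F_k(R):=\calE_V[\rho_{R,k}]
\]
belong to $\spn{\bm B}_{\le N}$, and $F_k\to E_V$ in $C^t(\Omega^J)$ for every $J\ge1$. In particular, $V$ lies in the closure of $\spn{\bm B}_{\le N}$ in $C^t(\Omega^N)$.
\item[(ii)] The family ${\bm B}_{\le N}$ is linearly independent in $C^t(\Omega^J)$ for every $J\ge N$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By \eqref{eq:dual},
\[
 F_k(R)=\frac1{N!}\sum_\Gamma(-1)^{|\Gamma|}\big\<T_kV_\Gamma,\rho_R^{\otimes\nu(\Gamma)}\big\>.
\]
Each $T_kV_\Gamma$ is an ${\rm O}(3)$-invariant element of $\spn\Phi_{\nu(\Gamma)}$, with $1\le\nu(\Gamma)\le N$. Hence $F_k\in\spn{\bm B}_{\le N}$ by Lemma~\ref{lem:blocks}. By \eqref{eq:graphs}, the error $F_k-E_V$ on $\Omega^J$ is a fixed finite linear combination of the functions $(T_kV_\Gamma-V_\Gamma)(\br_{j_1},\dots,\br_{j_{\nu(\Gamma)}})$. These tend to zero in $C^t(\Omega^J)$ by Proposition~\ref{prop:kernel} and the chain rule.

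(ii) A linear relation has the form $\sum_{\nu=1}^N\<U_\nu,\rho_R^{\otimes\nu}\>=0$ on $\Omega^J$, with $U_\nu\in\spn{\bm\calB}_\nu$. By Lemma~\ref{lem:blocks} it suffices to show that every $U_\nu$ is zero. Let $\phi=(\phi_1,\dots,\phi_d)$ list the one-particle functions that occur, and write
\[
 U_\nu=\sum_{v_1,\dots,v_\nu}c_{v_1\dots v_\nu}\,\phi_{v_1}\otimes\dots\otimes\phi_{v_\nu},
 \qquad
 p(a):=\sum_{\nu=1}^N\sum_{v_1,\dots,v_\nu}c_{v_1\dots v_\nu}\,a_{v_1}\cdots a_{v_\nu}.
\]
By \eqref{eq:corr}, the relation says that $p\big(\phi(\br_1)+\dots+\phi(\br_J)\big)=0$ on $\Omega^J$. The set $\Lambda=\phi(\Omega)$ spans $\bbC^d$ because the $\phi_v$ are linearly independent, and it contains $0$ because of the cutoff. Lemma~\ref{lem:lattice} gives $p=0$. Since $U_\nu$ is permutation invariant, the coefficients $c_{v_1\dots v_\nu}$ are symmetric in their indices, so $p=0$ forces them all to vanish.
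\end{proof}

\section{Variations and Remarks}
\label{sec:remarks}

\subsection{The original formulation}
In view of Remark~\ref{rem:same}, the case $J=N$ of Theorem~\ref{th:main} is \cite[Theorem 8]{ACE}. Two points of the printed statement need comment.

First, its target space is written without mention of invariance, and over the open domain $r_\alpha>r_0$. Every element of $\spn{\bm B}_{\le N}$ is invariant and is $C^t$ up to the boundary, and both properties pass to $C^t$ limits. They are therefore necessary for approximability, and both hold for the potentials of \cite[Assumption 1]{ACE}. Theorem~\ref{th:main}(i) thus covers every function for which the printed inclusion can hold.

Secondly, the ACE functions are described there as elements of the cutoff space. For $N\ge2$ this has to be read as saying that neighbours beyond the cutoff have no effect, which is clear from \eqref{eq:corr}. The functions need not vanish in that situation: $A_{n00}(\br_1,\br_2)=\phi_{n00}(\br_1)$ when $r_2\ge\rcut$.

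\subsection{The canonical basis}
Completeness of ${\bm\calB}_N$ \cite[Theorem 6]{ACE} is an intermediate step of the original proof. We did not use it, but it follows at once. If $V$ is a potential of order $N$, then $T_kV$ is an invariant element of $\spn\Phi_N$. So $T_kV\in\spn{\bm\calB}_N$ by Lemma~\ref{lem:blocks}, and $T_kV\to V$ in $C^t(\Omega^N)$ by Proposition~\ref{prop:kernel}. Linear independence is part of Lemma~\ref{lem:blocks}. For the choice in Remark~\ref{rem:same} the whole family ${\bm\calB}_N$ is orthonormal, since different blocks involve disjoint parts of $\Phi_N$.

\subsection{Too few neighbours}
The condition $J\ge N$ in Theorem~\ref{th:main}(ii) cannot be dropped. Suppose that $P_0^2\in\spn\calP$, as is the case for $P_n(r)=r^n\max(\rcut-r,0)^{t+1}$. On environments with one neighbour, $A_{000}^2\in\spn{\bm B}_2$ then coincides with an element of $\spn{\bm B}_1$.

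\section{Conclusions and Outlook}
Completeness of the ACE basis follows from the identity $E_V(R)=\calE_V[\rho_R]$ once the density is smeared by an invariant kernel of finite rank. Independence holds because the density projections of $N$ neighbours range over a set on which polynomials of degree $N$ are determined. The approximants $F_k$ depend linearly on $V$, and the same coefficients serve for any number of neighbours. The argument gives no convergence rate, since Assumption~\ref{as:P} is purely qualitative. It does reduce the question of rates for a specific radial basis to a quantitative version of Proposition~\ref{prop:kernel}. Computing bases of the blocks $W_{\bn\bl}$ efficiently is a separate task, for which we refer to \cite{ACE,BDHZ}.

\end{document}
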